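# Instance-Optimal PAC-Bayesian Bounds for Every Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds charge a posterior for its divergence from the prior, at a price set by the worst data distribution and the worst set of voters. We prove that the smallest valid price for the problem at hand can be learned from the training sample. This holds for every prior, and for the Kullback-Leibler (KL) divergence, the Rényi divergences and all $f$-divergences. The cost is a factor arbitrarily close to one, a vanishing fraction of the standard error, and a term of order $\mathrm{KL}/m$ up to logarithms. No method can avoid a term of order $\mathrm{KL}/m$. We then describe the optimal bounds: the Rényi ones follow a single curve, whereas the KL one follows its concave envelope. As a result, an empirical Rényi bound can have order nearly $m^{-1/2}$ where every valid KL bound has order at least $m^{-1/4}$.

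## 1 INTRODUCTION

An ensemble method weights a set of voters according to a posterior distribution $Q$. PAC-Bayesian theorems [McAllester, 1999, Seeger, 2002, Germain et al., 2009] control the gap between the true and empirical Gibbs risks of all posteriors at once, in terms of a divergence between $Q$ and a prior $P$.

Bégin et al. [2016] split the proof of these theorems into four inequalities and measured the loss at each one. With weak voters, their Rényi change of measure was much tighter than the KL one, but Markov's inequality then erased most of the gain. Their measurements used the data distribution $D$. Two questions follow. Can a bound computed from the sample alone remove the slack of the four steps? And once the slack is gone, is the Rényi divergence better than the KL divergence?

Later work introduced further divergences [Alquier and Guedj, 2018, Ohnishi and Honorio, 2021, Kuzborskij et al., 2024] and identified the limits of the four-step proof [Foong et al., 2021]. These bounds ignore the correlations between voters. Chaining [Audibert and Bousquet, 2007] and Rademacher complexities of divergence balls [Meir and Zhang, 2003, Kakade et al., 2008] can take them into account, but lose a constant factor in the leading term.

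Bootstrap approximations have the right constant. They are well understood for finite maxima and for classes of controlled entropy [Chernozhukov et al., 2013, 2016], and sharp or nearly sharp rates are now known over rectangles [Chernozhukov et al., 2026, Lopes and Masini, 2026]. A divergence ball around an arbitrary prior need not satisfy such entropy conditions. In fact, resampling can fail on subsets of a ball of radius one (Proposition 12).

We answer both questions affirmatively, with no assumption on $D$, $P$ or the voters. Theorem 5 is a bound with explicit constants whose complexity term is optimal for all divergences simultaneously. Our main result, Theorem 7, also covers the confidence term and the dependence on the empirical risk. It states that random swaps within the sample reveal the true failure probability of *any* divergence-based bound, up to a small enlargement of that bound. To our knowledge, these are the first PAC-Bayesian bounds for general bounded losses that match an oracle knowing $D$ with leading constant arbitrarily close to one.

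Several of our tools are borrowed. Comparing two halves of a sample goes back to the maximum discrepancy of Bartlett et al. [2002]. The decomposition in Lemma 3 is that of Kusuoka [2001] for risk measures, and it is related to the Occam's hammer of Blanchard and Fleuret [2007]. Rounding a rearrangement to geometric levels is used for symmetric norms by Andoni et al. [2017]. Soft maxima and soft min-max functions appear in Chernozhukov et al. [2013] and Peccati and Turchi [2023], and Bach [2010] controls third derivatives by second ones. We combine these with a dimension-free estimate of the average curvature, Equation (10).

Section 2 reduces all divergences to democratic votes and gives the explicit bound. Section 3 proves the main theorem. Section 4 compares the divergences and proves the lower bounds.

## 2 POSTERIORS AS MIXTURES OF DEMOCRATIC VOTES

### 2.1 The Setting

The sample $S=(z_1,\dots,z_m)$ is drawn i.i.d. from $D$, with $m=2n\ge4$. A voter $h\in\mathcal H$ suffers a jointly measurable loss $\ell(h,z)\in[0,1]$, for instance the zero-one loss. Its true and empirical risks are $R_D(h)$ and $R_S(h)$. Their averages under $Q$ are the Gibbs risks $R_D(G_Q)$ and $R_S(G_Q)$.

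We fix a prior $P$, write $\mathrm{KL}(Q)$ for $\mathrm{KL}(Q\|P)$, and call *posterior* any $Q$ with $\mathrm{KL}(Q)<\infty$. For $\alpha>1$, let
$$D_\alpha(Q)=\tfrac1{\alpha-1}\ln\mathbf E_P\big(\tfrac{dQ}{dP}\big)^\alpha,\qquad \alpha'=\tfrac{\alpha}{\alpha-1}.$$
We set $D_1=\mathrm{KL}$ and $D_\infty(Q)=\ln\operatorname{ess\,sup}\frac{dQ}{dP}$. The letters $x,y,U,V$ denote bounded measurable functions on $\mathcal H$, with supremum norm $\|x\|$ and oscillation $\operatorname{osc}x=\sup x-\inf x$. Events and suprema involving all posteriors are assumed measurable.

**Definition 1.** Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and let
$$X_i=2R_D(\cdot)-\ell(\cdot,z_{2i-1})-\ell(\cdot,z_{2i}),\qquad Y_i=\sigma_i\big(\ell(\cdot,z_{2i})-\ell(\cdot,z_{2i-1})\big).$$
Put $X=\sum_iX_i$ and $Y=\sum_iY_i$. The *gap* is $g=X/m=R_D-R_S$, and the *swapped gap* is $\hat g=Y/m$.

The swapped gap is observable. The random functions $X_i$ and $Y_i$ are centered and have the same covariance kernel. Moreover, $\|X_i\|\le2$ and $\|Y_i\|\le1$.

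**Definition 2.** Write $Q'\preceq Q$ if $\mathbf E_P(\frac{dQ'}{dP}-s)_+\le\mathbf E_P(\frac{dQ}{dP}-s)_+$ for all $s\ge0$. A *divergence bound* is a function $B(Q,q)\in[0,\infty]$, defined for $q\in[0,1]$, such that $B(Q',q)\le B(Q,q)$ whenever $Q'\preceq Q$.

A function $x$ *violates $B$ at $S$* if $\mathbf E_Qx>B(Q,R_S(G_Q))$ for some posterior $Q$. We define
$$\mathrm{fail}_D(B)=\Pr_S(g\text{ violates }B\text{ at }S),\qquad \widehat{\mathrm{fail}}_S(B)=\Pr_\sigma(\hat g\text{ violates }B\text{ at }S).$$

The relation $\preceq$ is the convex order on densities. It holds exactly when no $f$-divergence from $P$ is larger for $Q'$ than for $Q$, and it implies $D_\alpha(Q')\le D_\alpha(Q)$ for all $\alpha\in[1,\infty]$. Hence the upper bounds of Bégin et al. [2016], for every order and every $\Delta$-function, give divergence bounds. A PAC-Bayesian theorem is a statement of the form $\mathrm{fail}_D(B)\le\delta$.

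### 2.2 A Lossless Change of Measure

A *democratic vote* is the prior conditioned on a subset of voters. Bégin et al. [2016] remark that if this subset has mass $e^{-k}$, then every $D_\alpha$ equals $k$. We show that these votes determine the gap of all other posteriors.

Let $(\mathcal H_j)$ be a finite partition of $\mathcal H$, up to a null set, into sets of positive mass, and let $P_j=P(\cdot\mid\mathcal H_j)$. For $k\ge0$, define
$$A_{j,k}(x)=\max\big\{e^k\,\mathbf E_{P_j}[ux]\ :\ 0\le u\le1,\ \mathbf E_{P_j}u=e^{-k}\big\}.$$
This is the largest mean of $x$ under a distribution of density at most $e^k$ with respect to $P_j$. The maximum is attained by the function $u_{j,k}$ that selects the largest values of $x$ and splits ties evenly. We have $A_{j,0}(x)=\mathbf E_{P_j}x$, and
$$0\le A_{j,k'}(x)-A_{j,k}(x)\le2\|x\|(k'-k)\qquad(k\le k').\tag{1}$$
The upper estimate follows by enlarging $u_{j,k'}$ to a function of mean $e^{-k}$. For the trivial partition, we drop the index $j$.

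**Lemma 3.** *For every posterior $Q$, there is a probability measure $\mu_Q$ on pairs $(j,k)$, giving mass $Q(\mathcal H_j)$ to index $j$, with the following properties.*

*(a) $\int k\,d\mu_Q\le\mathrm{KL}(Q)+2\sqrt{\mathrm{KL}(Q)}\le2\,\mathrm{KL}(Q)+1$.*

*(b) For every $x$, $\mathbf E_Qx\le\int A_{j,k}(x)\,d\mu_Q$.*

*(c) For every $x$, some $Q'\preceq Q$ satisfies $\mathbf E_{Q'}x=\int A_{j,k}(x)\,d\mu_Q$ and $Q'(\mathcal H_j)=Q(\mathcal H_j)$ for all $j$.*

*Proof.* When $Q(\mathcal H_j)>0$, let $f_j$ be the density of $Q_j=Q(\cdot\mid\mathcal H_j)$ with respect to $P_j$. Let $p_j(t)=P_j(f_j>t)$ and $k_j(t)=-\ln p_j(t)$. Define $\mu_Q$ as the image of the measure $Q(\mathcal H_j)p_j(t)\,dt$ under $(j,t)\mapsto(j,k_j(t))$. The identity $f_j=\int_0^\infty I[f_j>t]\,dt$ gives (b).

For (c), replace each $f_j$ by $f_j'=\int_0^\infty u_{j,k_j(t)}\,dt$, with $u_{j,\infty}=0$. This is a density, and the resulting $Q'$ gives $x$ the required mean. Since $0\le u_{j,k}\le1$,
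$$\mathbf E_{P_j}(f_j'-s)_+\le\int_s^\infty p_j(t)\,dt=\mathbf E_{P_j}(f_j-s)_+.$$
Rescaling and summing over $j$ shows that $Q'\preceq Q$.

For (a), let $s>0$ and $a(t)=\min(1,t^{-1-s})$. Integrating the inequality $p\ln\frac1p\le p\ln\frac1a+a-p$ gives
$$\int_0^\infty p_jk_j\,dt\le(1+s)\,\mathbf E_{P_j}\big[(f_j\ln f_j-f_j+1)I[f_j>1]\big]+\tfrac1s\le(1+s)\mathrm{KL}(Q_j\|P_j)+\tfrac1s.$$
Average over $j$, apply the chain rule for the KL divergence, and optimize $s$. □

### 2.3 Smoothing

We write $\partial_V$ for the derivative in direction $V$.

**Lemma 4.** *For all $j$, $k$ and $\lambda>0$, there is a smooth function $F=F_{j,k}$ such that $A_{j,k}\le F\le A_{j,k}+(k+1)/\lambda$ and the following hold.*

*(a) $\partial_VF(x)=\mathbf E_{Q_x}V$, where the distribution $Q_x$ has density at most $e^k$ with respect to $P_j$.*

*(b) $0\le\partial_V^2F(x)\le\lambda\,\mathbf E_{Q_x}V^2$, and $|\partial_V^3F(x)|\le\lambda\operatorname{osc}(V)\,\partial_V^2F(x)$.*

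*(c) Replacing $x$ by $x+U$ changes the density of $Q_x$, and the value of $\partial_V^2F(x)$, by a factor at most $e^{\lambda\operatorname{osc}U}$ in either direction.*

*Proof.* For $k=0$, take $F(x)=\mathbf E_{P_j}x$. Otherwise let $p=e^{-k}$, let $H$ be the binary entropy, and set
$$F(x)=\max\big\{p^{-1}\mathbf E_{P_j}[ux+H(u)/\lambda]\ :\ 0\le u\le1,\ \mathbf E_{P_j}u=p\big\}.$$
The approximation property follows from $0\le\mathbf E_{P_j}H(u)\le H(p)\le p(k+1)$.

The maximizer is $u=1/(1+e^{-\lambda(x-c)})$, where the number $c=c(x)$ is determined by $\mathbf E_{P_j}u=p$. Let $\bar V$ be the mean of $V$ under the weight $u(1-u)\,dP_j$. Implicit differentiation gives $\partial_Vc=\bar V$, and then
$$\partial_VF=\tfrac1p\mathbf E_{P_j}[uV],\qquad\partial_V^2F=\tfrac\lambda p\min_{b\in\mathbb R}\mathbf E_{P_j}[u(1-u)(V-b)^2],$$
$$\partial_V^3F=\tfrac{\lambda^2}p\mathbf E_{P_j}[u(1-u)(1-2u)(V-\bar V)^3].$$
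The minimum is attained at $b=\bar V$. This proves (a) and (b).

For (c), the difference $c(x+U)-c(x)$ lies between $\inf U$ and $\sup U$. Hence $\lambda(x-c)$ moves by at most $\lambda\operatorname{osc}U$. Both $\ln u$ and $\ln(u(1-u))$ are 1-Lipschitz functions of this quantity. □

### 2.4 An Explicit Bound

Using the trivial partition, define
$$W(k)=\mathbf E_SA_k(g),\qquad\widehat W_S(k)=\mathbf E_\sigma A_k(\hat g),\qquad\widehat C_S(Q)=\int\widehat W_S(k)\,d\mu_Q.$$
For a uniform prior on finitely many voters, $\widehat C_S(Q)$ is simple to evaluate. One sorts the weights of $Q$ and the values of $\hat g$, takes their inner product, and averages over $\sigma$.

**Theorem 5.** *Let $\varepsilon\in(0,\frac12]$, $\delta\in(0,1]$, and*
$$r(Q)=\frac{6(\mathrm{KL}(Q)+1)}{\varepsilon m}+\frac52\sqrt{\frac{\ln(2m/\delta)}m}.$$
*For every $D$ and $P$, with probability at least $1-\delta$, every posterior $Q$ satisfies*

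*(i) $R_D(G_Q)\le R_S(G_Q)+(1+\varepsilon)\widehat C_S(Q)+r(Q)$;*

*(ii) $\widehat C_S(Q)\le(1+\varepsilon)\big(R_D(G_{Q'})-R_S(G_{Q'})\big)+r(Q)$ for some $Q'\preceq Q$.*

*Proof.* Take $F=F_k$ with $\lambda=\varepsilon/2$. If $\lambda\operatorname{osc}V\le b<3$, Taylor's formula and Lemma 4(c) give
$$\tfrac12e^{-b/3}\,\partial_V^2F(x)\le F(x+V)-F(x)-\partial_VF(x)\le\frac{\partial_V^2F(x)}{2(1-b/3)}.$$
Here we used $\int_0^12(1-s)e^{-bs}ds\ge e^{-b/3}$ and $\int_0^12(1-s)e^{bs}ds\le(1-b/3)^{-1}$.

The expectation of $\partial_V^2F(x)$ is the same for $V=X_i$ and $V=Y_i$. In addition,
$$(1+\varepsilon)^2e^{-\varepsilon(1+\varepsilon)/3}\big(1-\tfrac{2\varepsilon}3\big)\ge1,\qquad(1+\varepsilon)^2e^{-2\varepsilon(1+\varepsilon)/3}\big(1-\tfrac\varepsilon3\big)\ge1,$$
because both left-hand sides are log-concave in $\varepsilon$ and the inequalities hold at $0$ and $\frac12$. Therefore $\mathbf EF(x+X_i)\le\mathbf EF(x+(1+\varepsilon)Y_i)$, and likewise with $X_i$ and $Y_i$ exchanged. Replacing the summands one at a time yields
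$$W(k)\le(1+\varepsilon)\,\mathbf E_S\widehat W_S(k)+\frac{2(k+1)}{\varepsilon m},$$
and likewise with $W$ and $\mathbf E_S\widehat W_S$ exchanged.

Let $\mathcal K=\{0,\frac1m,\frac2m,\dots,m\}$. Changing one example changes each of $A_k(g)$ and $\widehat W_S(k)$ by at most $1/m$. Apply McDiarmid's inequality to the $2(m^2+1)$ variables $A_k(g)-(1+\varepsilon)\widehat W_S(k)$ and $\widehat W_S(k)-(1+\varepsilon)A_k(g)$, for $k\in\mathcal K$, and interpolate with (1). With probability at least $1-\delta$, both differences are at most
$$\frac{3(k+1)}{\varepsilon m}+\frac52\sqrt{\frac{\ln(2m/\delta)}m}$$
for all $k\le m$. For $k>m$ this is automatic, as the differences are at most 2. Integrate against $\mu_Q$ and apply Lemma 3. □

Consider any competing bound $B(Q)$ on the gap that is monotone for $\preceq$. It may depend on $D$ and on $S$. Whenever it holds for all posteriors, it holds for $Q'$, so by (ii) our bound on the gap is at most $(1+\varepsilon)^2B(Q)+(2+\varepsilon)r(Q)$.

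## 3 FROM MARKOV'S INEQUALITY TO CALIBRATION

Theorem 5 leaves a worst-case confidence term, and it does not compete with bounds that shrink with the empirical risk. We now remove both restrictions.

### 3.1 Estimating the Failure Probability

**Definition 6.** Let $\varepsilon\in(0,\frac12]$, let $C_0$ be a sufficiently large universal constant, and let
$$\rho(Q)=\frac{C_0(\ln m)^{10}}{\varepsilon^7}\cdot\frac{\mathrm{KL}(Q)+1}m.$$
The *enlargement* of a divergence bound $B$ is the divergence bound
$$B^\varepsilon(Q,q)=(1+\varepsilon)\sup_{|q'-q|\le\varepsilon q+\rho(Q)}B(Q,q')+\varepsilon\sqrt{q/m}+\rho(Q).$$

The supremum has no effect if $B$ does not depend on $q$. If $B$ is concave in $q$, as is the bound of Seeger [2002], the supremum is at most $(1+2\varepsilon)B(Q,q)$ for $\rho(Q)/\varepsilon\le q\le\frac12$.

**Theorem 7.** *For every $D$, every $P$, every divergence bound $B$ and every $\varepsilon\in(0,\frac12]$, with probability at least $1-\varepsilon$ over $S$,*
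$$\mathrm{fail}_D(B^\varepsilon)\le\widehat{\mathrm{fail}}_S(B)+\varepsilon\qquad\text{and}\qquad\widehat{\mathrm{fail}}_S(B^\varepsilon)\le\mathrm{fail}_D(B)+\varepsilon.$$

*Proof.* We construct a smooth function $\Psi$ that lies between the indicators of violating $B^\varepsilon$ and of violating $B$. We then show that $\mathbf E_\sigma\Psi(Y)$ is close to $\mathbf E\Psi(X)$. The letter $C$ denotes universal constants.

**Step 1: Risk shells and typical events.** If $\rho(P)\ge1$, neither $g$ nor $\hat g$ can violate $B^\varepsilon$. So assume $\rho(P)<1$. Set
$$\eta=\frac{\varepsilon}{C_1\sqrt{\ln m}},\qquad\beta=\frac{C_2(\ln m)^3}{\eta^3},\qquad\lambda=\frac{\eta^2}{C_3\beta},\qquad L=\frac\beta\lambda,$$
where $C_1,C_2,C_3,C_0$ are chosen large, in this order.

Let $v_j=(1+\eta)^j/m$ for $j\ge0$. We partition $\mathcal H$ into the shells $\mathcal H_j=\{h:v_j\le R_D(h)+\frac1m<v_{j+1}\}$ and discard the null ones. There are at most $C(\ln m)/\eta\le m$ shells, and $1/\eta\le m$. On $\mathcal H_j$, we have $\mathbf EX_i(h)^2=\mathbf EY_i(h)^2\le4v_j$. Put
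$$L_j=5\sqrt{mv_j\ln m}+L.$$

Call $x$ *admissible* if $\|x\|\le m$ and $\mathbf E_{P_j}x\ge-L_j$ for all $j$. By Bernstein's inequality, each of $X$ and $Y$ is inadmissible with probability at most
$$\sum_j\exp\Big(-\frac{L_j^2}{4mv_j+4L_j/3}\Big)\le m\cdot m^{-3}\le\eta^2.$$

Call $S$ *regular* if every posterior satisfies
$$|R_S(G_Q)-R_D(G_Q)|\le\eta R_D(G_Q)+\kappa(Q),\qquad\kappa(Q)=\frac{\mathrm{KL}(Q)+\ln(2/\eta)}{\eta m}.\tag{2}$$
Since $\mathbf Ee^{\pm\eta X(h)}\le e^{\eta^2mR_D(h)}$, the usual KL change of measure and Markov's inequality show that $S$ is regular with probability at least $1-\eta$.

**Step 2: A smooth test.** Let $\mathcal E$ be the set of admissible $x$ such that $x/m$ violates $B^\varepsilon$ at some regular sample. This set is not random. If it is empty, take $\Psi=0$, for which (3), (4), (11) and (12) below are trivial.

Let $t_{j,s}=(1+\eta)^sL_j$ for integers $s\ge0$, and recall the grid $\mathcal K$ from Theorem 5. We attach a *pattern* to each admissible $x$. For every $(j,s)$ with $t_{j,s}\le A_{j,m}(x)+2L_j$, the pattern contains the triple $(j,s,k)$, where $k$ is the smallest point of $\mathcal K$ with $t_{j,s}\le A_{j,k}(x)+2L_j$. It also contains a symbol $*$.

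Let $\Pi$ be the set of patterns of the elements of $\mathcal E$. At most $C(\ln m)^2/\eta^2$ pairs $(j,s)$ can occur, and each has at most $m^2+2$ possible states. Thus $\ln|\Pi|\le\eta\beta$, and $\ln|\pi|\le\eta\beta$ for every $\pi\in\Pi$.

For $a=(j,s,k)$, write $F_a=F_{j,k}$, $t_a=t_{j,s}$, and $\varphi_a(y)=(F_a(y)+2L_j)/t_a$. Let $\varphi_*=1$. Define
$$T(y)=\frac1\beta\ln\sum_{\pi\in\Pi}\Big(\sum_{a\in\pi}e^{-\beta\varphi_a(y)}\Big)^{-1}.$$
This function is within $\eta$ of $\max_{\pi}\min_{a\in\pi}\varphi_a(y)$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes up to $1-2\eta$, equals 1 from $1-\eta$ on, and satisfies $|\psi^{(r)}|\le C\eta^{-r}$ for $r\le3$. Set $\Psi=\psi\circ T$. We claim that
$$x\in\mathcal E\ \Longrightarrow\ \Psi(x)=1,\tag{3}$$
$$\|y\|\le m,\ \Psi(y)>0\ \Longrightarrow\ y/m\text{ violates }B\text{ at every regular sample}.\tag{4}$$

Claim (3) holds because $\varphi_a(x)\ge1$ for every $a$ in the pattern of $x$.

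For (4), there is an $x\in\mathcal E$ such that $\varphi_a(y)\ge1-3\eta$ for every $a$ in its pattern. Fix $j$ and $k\le m$, and round $k$ down to $\tilde k\in\mathcal K$. Let $s$ be the largest index with $t_{j,s}\le A_{j,\tilde k}(x)+2L_j$, which exists by admissibility. The pattern contains a triple $(j,s,k')$ with $k'\le k$. With $\theta=\frac{1+\eta}{1-3\eta}\le1+8\eta$, Equation (1) and Lemma 4 give
$$A_{j,k}(x)+2L_j\le2+(1+\eta)t_{j,s}\le2+\theta\Big(A_{j,k}(y)+2L_j+\frac{k+1}\lambda\Big).$$
Consequently,
$$A_{j,k}(x)\le\theta A_{j,k}(y)+16\eta L_j+4(k+1)/\lambda.\tag{5}$$
This also holds for $k>m$, since $\|x\|,\|y\|\le m$.

As $x\in\mathcal E$, there are a posterior $Q$ and a regular sample $S$ with $\mathbf E_Qx/m>B^\varepsilon(Q,q)$, where $q=R_S(G_Q)$. Let $Q'\preceq Q$ be given by Lemma 3(c) applied to $y$. By (2),
$$\textstyle\sum_jQ(\mathcal H_j)v_j\le R_D(G_Q)+\frac1m\le2q+3\kappa(Q).$$
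Integrate (5) against $\mu_Q$, using Lemma 3 and Jensen's inequality:
$$\begin{aligned}\frac{\mathbf E_Qx}m&\le\theta\frac{\mathbf E_{Q'}y}m+80\eta\sqrt{\frac{(2q+3\kappa(Q))\ln m}m}+\frac{16\eta L}m+\frac{8(\mathrm{KL}(Q)+1)}{\lambda m}\\&\le\theta\frac{\mathbf E_{Q'}y}m+\varepsilon\sqrt{q/m}+\rho(Q).\end{aligned}$$
The last line uses $\kappa(Q)\ge1/m$, $\eta L\le C(\ln m)^6/\eta^7$ and $1/\lambda\le C(\ln m)^3/\eta^5$. Since $\theta\le1+\varepsilon$ and $B\ge0$, we obtain
$$\mathbf E_{Q'}y/m>B(Q,q')\ge B(Q',q')\quad\text{whenever }|q'-q|\le\varepsilon q+\rho(Q).\tag{6}$$

The posteriors $Q$ and $Q'$ give equal mass to each shell, so their true Gibbs risks differ by at most $\eta\sum_jQ(\mathcal H_j)v_j$. Also, $\kappa(Q')\le\kappa(Q)$. For any regular $S'$, two applications of (2) therefore give
$$|R_{S'}(G_{Q'})-q|\le C\eta q+C\kappa(Q)\le\varepsilon q+\rho(Q).$$
Together with (6), this proves (4).

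**Step 3: The average curvature is small.** Draw $\pi\in\Pi$ with probability $\nu(\pi)\propto(\sum_{a\in\pi}e^{-\beta\varphi_a})^{-1}$, and then $a\in\pi$ with probability $\nu(a|\pi)\propto e^{-\beta\varphi_a}$. Let $w_a(y)$ be the resulting law of $a$. Let $Q_{a,y}$ be the distribution that Lemma 4(a) associates with $F_a$ at $y$. Define
$$\Gamma(y,V)=\sum_{a\ne*}w_a(y)\frac{\partial_V^2F_a(y)}{t_a},\qquad\Lambda(y,V)=\beta\sum_{a\ne*}w_a(y)\frac{\mathbf E_{Q_{a,y}}V^2}{t_a^2}.$$
Both are nonnegative quadratic forms in $V$.

A shift of $y$ of norm at most 2 moves each $\beta\varphi_a$ by at most $2\beta/L=2\lambda$, so it changes $w_a$ by a factor at most $e^{8\lambda}$. By Lemma 4(c), it changes $\Gamma$ and $\Lambda$ by a factor at most $e^{12\lambda}\le2$. We refer to this as *stability*.

Let $\|V\|\le2$ and $b_a=\partial_V\varphi_a$. Then $\beta|b_a|\le2\lambda$ and $\beta\,\mathbf E_\nu b_a^2\le\Lambda$. Differentiation gives
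$$\partial_VT=\mathbf E_\nu b_a,\qquad\partial_V^2T=\Gamma+\beta\operatorname{Var}_\nu\big(\mathbf E_\nu[b_a|\pi]\big)-\beta\,\mathbf E_\nu\operatorname{Var}_\nu(b_a|\pi).$$
It follows that
$$|\partial_VT|\le2\lambda/\beta,\qquad\beta(\partial_VT)^2\le\Lambda,\qquad|\partial_V^2T-\Gamma|\le\Lambda.\tag{7}$$

We differentiate once more. The logarithms of $\nu(\pi)$ and $\nu(a|\pi)$ have derivatives at most $4\lambda$ in absolute value. With Lemma 4(b), this gives $|\partial_V\Gamma|\le C\lambda\Gamma$. The variance terms expand into a fixed number of terms $\pm\beta\,\mathbf E[b_ab_{a'}]$, in which $a$ and $a'$ both have law $w$ and the weights are products of at most four factors $\nu$. Differentiating the weights contributes at most $C\lambda\Lambda$. Differentiating $b_ab_{a'}$ contributes at most $C\lambda\Gamma$. Hence $|\partial_V^3T|\le C\lambda(\Gamma+\Lambda)$. By the chain rule, (7) and $1/\eta\le\beta$,
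$$|\partial_V^2\Psi|\le\frac C\eta(\Gamma+\Lambda),\qquad|\partial_V^3\Psi|\le\frac{C\lambda}\eta(\Gamma+\Lambda).\tag{8}$$

Let $\bar\Gamma(y)$ and $\bar\Lambda(y)$ be the expectations of the two forms over $V=X_1$, or equivalently over $V=Y_1$. Because $Q_{a,y}$ lives on one shell,
$$\bar\Lambda(y)\le\beta\max_j4v_j/L_j^2\le\beta/m.\tag{9}$$

We bound $\bar\Gamma$ on average. Let $U=\sum_iU_i$ be a sum of $n-1$ independent terms, each distributed as $X_1$ or as $Y_1$. We claim that
$$\mathbf E\,\bar\Gamma(U)\le C\beta/m.\tag{10}$$
To see this, we evaluate $\mathbf E\,\partial_UT(U)$ in two ways. By Lemma 4, $\mathbf E_{Q_{a,U}}U\le F_a(U)$. Since every pattern contains $*$,
$$\partial_UT(U)\le\mathbf E_\nu\varphi_a(U)\le\max_\pi\Big(\min_{a\in\pi}\varphi_a(U)+\frac{\ln|\pi|}\beta\Big)\le2.$$
On the other hand, $\mathbf E\,\partial_{U_i}T(U-U_i)=0$ by independence. Using (7), (9) and stability twice,
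$$\begin{aligned}\mathbf E\,\partial_UT(U)&=\sum_i\int_0^1\mathbf E\,\partial_{U_i}^2T(U-U_i+sU_i)\,ds\\&\ge\sum_i\Big(\tfrac12\mathbf E\,\bar\Gamma(U-U_i)-\tfrac{2\beta}m\Big)\ge(n-1)\Big(\tfrac14\mathbf E\,\bar\Gamma(U)-\tfrac{2\beta}m\Big).\end{aligned}$$
The two estimates imply (10).

**Step 4: Exchanging the summands.** Replace the $X_i$ by the $Y_i$ one at a time, expanding $\Psi$ around the sum $U$ of the other $n-1$ terms. The terms of order at most two have equal expectations. By (8), stability, (9) and (10), each expected remainder is at most $C\lambda\beta/(\eta m)$. Thus
$$|\mathbf E\Psi(X)-\mathbf E\Psi(Y)|\le C\lambda\beta/\eta\le\eta.\tag{11}$$

Next, let $Z=\mathbf E_\sigma\Psi(Y)$ and $Z_i=\mathbf E_\sigma\Psi(Y-Y_i)$. Averaging over $\sigma_i$ cancels the linear term, so
$$|Z-Z_i|\le\frac C\eta\,\mathbf E_\sigma(\Gamma+\Lambda)(Y-Y_i,Y_i).$$
The right-hand side has mean at most $C\beta/(\eta m)$. By Lemma 4(b) and $t_a\ge L$, it never exceeds $C\lambda/(\eta L)$. As $Z_i$ does not depend on the $i$th pair of examples, the Efron-Stein inequality gives
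$$\operatorname{Var}Z\le\sum_i\mathbf E(Z-Z_i)^2\le\frac{C\lambda\beta}{\eta^2L}=\frac{C\lambda^2}{\eta^2}\le\eta^3.\tag{12}$$

By Step 1, (11) and (12), the following hold together with probability at least $1-3\eta$: the sample $S$ is regular, $\Pr_\sigma(Y\text{ is inadmissible})\le\eta$, and $|Z-\mathbf E\Psi(X)|\le2\eta$. For such a sample, (3) and (4) give
$$\mathrm{fail}_D(B^\varepsilon)\le\mathbf E\Psi(X)+2\eta\le Z+4\eta\le\widehat{\mathrm{fail}}_S(B)+4\eta,$$
$$\widehat{\mathrm{fail}}_S(B^\varepsilon)\le Z+\eta\le\mathbf E\Psi(X)+3\eta\le\mathrm{fail}_D(B)+4\eta.$$
Since $4\eta\le\varepsilon$, the theorem follows. □

### 3.2 Calibrated Bounds

Theorem 7 lets the sample select the tightest valid member of any ordered family of bounds. We write $B^{\varepsilon\varepsilon}$ for $(B^\varepsilon)^\varepsilon$.

**Corollary 8.** *Let $B_1\le\dots\le B_N\equiv\infty$ be divergence bounds, with $N$ arbitrary, and let $\delta\in(0,1)$. Define the oracle and empirical choices*
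$$t^*=\min\{t:\mathrm{fail}_D(B_t)\le\delta\},\qquad\hat t=\min\{t:\widehat{\mathrm{fail}}_S(B_t^\varepsilon)\le\delta+\varepsilon\}.$$
*Then $\hat t\le t^*$ with probability at least $1-\varepsilon$. Moreover, with probability at least $1-\delta-3\varepsilon$,*
$$\forall Q:\quad R_D(G_Q)\le R_S(G_Q)+B_{\hat t}^{\varepsilon\varepsilon}\big(Q,R_S(G_Q)\big).$$

*Proof.* The first claim is the second inequality of Theorem 7 for $B_{t^*}$. For the second claim, let $t_0$ be the smallest index with $\mathrm{fail}_D(B_{t_0}^{\varepsilon\varepsilon})\le\delta+2\varepsilon$. If $t_0>1$, Theorem 7 gives $\widehat{\mathrm{fail}}_S(B_{t_0-1}^\varepsilon)>\delta+\varepsilon$ with probability at least $1-\varepsilon$. In all cases, therefore, $\hat t\ge t_0$ with this probability. On that event, a violation of $B_{\hat t}^{\varepsilon\varepsilon}$ is a violation of $B_{t_0}^{\varepsilon\varepsilon}$. □

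For example, the bound $t\,e^{D_\alpha(Q)/\alpha'}$ fails exactly when $\mathbf E_Pg_+^{\alpha'}>t^{\alpha'}$. The bound $(\mathrm{KL}(Q)+t)/m'$ fails exactly when $\mathbf E_Pe^{m'g}>e^t$. These are instances of the variable $X_P(S)$ to which Bégin et al. [2016] apply Markov's inequality, and the oracle uses their true quantiles.

As a second example, fix $\alpha\in[1,\infty]$ and a budget $K$. Let $b^*$ be the smallest nonnegative number that, with probability at least $1-\delta$, bounds the gap of every $Q$ with $D_\alpha(Q)\le K$. Take the bounds equal to $0,\frac1m,\dots,1$ on this ball and infinite outside it. With probability at least $1-\varepsilon$, the calibrated bound on the ball is at most
$$(1+\varepsilon)^2\,b^*+\frac{3\varepsilon}{\sqrt m}+\frac{C(\ln m)^{10}}{\varepsilon^7}\cdot\frac{K+1}m.\tag{13}$$
With $\varepsilon=1/\ln m$, this equals $(1+o(1))\,b^*+o(m^{-1/2})$ whenever $K=o(\sqrt m/(\ln m)^{17})$, uniformly over all distributions, voters and priors.

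## 4 TIGHTNESS STUDY

### 4.1 Rényi Versus Kullback-Leibler

Since the oracle bounds are attainable, we can compare divergences through them. Let
$$W_\alpha(K)=\mathbf E_S\sup_{D_\alpha(Q)\le K}\big(R_D(G_Q)-R_S(G_Q)\big).$$
For fixed $\delta$, McDiarmid's inequality shows that $W_\alpha(K)$ is within $O(m^{-1/2})$ of $b^*$. Note that $W_\infty=W$. Let $\overline W$ be the least concave majorant of $W$ on $[0,\infty)$.

**Theorem 9.** *For every $D$, $P$, $K\ge0$ and $\alpha\in(1,\infty)$,*
$$W(K)\le W_\alpha(K)\le W(K+\alpha'\ln m)+\frac2m,$$
$$\overline W(K)\le W_1(K)\le\overline W\big(K+2\sqrt K\big)+\frac{4(K+1)}m+\sqrt{\frac{\ln(2m)}m}.$$

*Proof.* We have $W\le W_\alpha\le W_1$, because $\mathrm{KL}\le D_\alpha\le D_\infty$. The function $W_1$ is concave, because the KL divergence is convex and the gap is linear in $Q$. This proves both lower bounds.

Suppose $D_\alpha(Q)\le K$. Hölder's inequality gives, for every set $E$,
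$$Q(E)\le\big(e^KP(E)\big)^{1/\alpha'}.\tag{14}$$
Let $f=dQ/dP$, $k_0=K+\alpha'\ln m$, and $t_0=\inf\{t\ge0:P(f>t)<e^{-k_0}\}$. Then $P(f>t_0)\le e^{-k_0}$, so
$$\mu_Q(k>k_0)=\mathbf E_P(f-t_0)_+\le Q(f>t_0)\le1/m.$$
Lemma 3(b) gives $\mathbf E_Qg\le A_{k_0}(g)+2/m$, which proves the first upper bound.

Suppose now $\mathrm{KL}(Q)\le K$, and let $M=\max_{k\in\mathcal K}(A_k(g)-W(k))_+$. Each $A_k(g)$ is sub-Gaussian with variance proxy $1/(4m)$, so $\mathbf EM\le\sqrt{\ln(2m)/m}$. By Lemma 3(b) and (1),
$$\mathbf E_Qg\le\int W\,d\mu_Q+M+\frac2m+2\mu_Q(k>m).$$
Apply Lemma 3(a), with Jensen's inequality for the nondecreasing concave function $\overline W$ in the first term and Markov's inequality in the last. □

Up to these error terms, the Rényi divergence helps exactly where $W$ lies below its concave envelope. A worst-case analysis replaces $W(k)$ by a multiple of $\sqrt{k/m}$, which is concave, so it cannot reveal this gain. The gain can be polynomial.

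**Corollary 10.** *Fix $\alpha>1$ and $\delta\in(0,\frac18]$. For all large $m$, with $K=\sqrt m$, there are $D$ and $P$ with the following properties.*

*(a) With probability at least $1-\delta$, the calibrated bound (13) of order $\alpha$, with $\varepsilon=\delta$, is $O(m^{-1/2}(\ln m)^{10})$.*

*(b) Let $B(Q,q)=b(\mathrm{KL}(Q),q)$, with $b$ nondecreasing in its first argument. If $\mathrm{fail}_D(B)\le\frac12$, then $b(K,q)\ge m^{-1/4}/25$ for all $q\in[\frac14,\frac34]$.*

*Proof.* Let $N=\lceil e^K\rceil$. An example consists of a uniform $z^0\in[0,1]$ and fair bits $z^1,\dots,z^N$, all independent. For $t\in[0,1]$, the stump $h_t$ errs when $z^0\le t$. The voter $h'_i$ errs when $z^i=1$. The prior spreads mass $1-e^{-2K}$ uniformly over the stumps and mass $e^{-2K}$ uniformly over the $h'_i$.

If $D_\alpha(Q)\le K$, then by (14), $Q$ gives mass at most $e^{-K/\alpha'}$ to the $h'_i$. The Dvoretzky-Kiefer-Wolfowitz inequality [Massart, 1990] states that $\Pr(\sup_t|g(h_t)|>s)\le2e^{-2ms^2}$. Hence $b^*=O(m^{-1/2})$, and (13) gives (a).

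By Stirling's formula, each $h'_i$ has gap at least $\frac12m^{-1/4}$ with probability $e^{-(1/2+o(1))K}$. These events are independent, so one of them occurs with probability tending to one. Give weight $\frac1{10}$ to that voter. Split the remaining weight between the uniform distributions on the stumps with $t\le\frac1{10}$ and with $t\ge\frac9{10}$. By convexity, the KL divergence is at most $\frac1{10}(2K+\ln N)+\ln20\le K$. With probability tending to one, the split can be chosen to give any empirical risk $q\in[\frac14,\frac34]$, and the gap exceeds $m^{-1/4}/25$. This proves (b). □

The separation applies to democratic votes of stumps with $\mathrm{KL}=D_\alpha=K$. The two divergences take the same value on these votes. The bounds differ because a KL bound must also cover posteriors that put a small weight on very unlikely voters.

### 4.2 What Cannot Be Improved

We first show that no method, whatever divergence it uses, can dispense with a remainder of order $K/m$.

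**Proposition 11.** *Let $5\le K\le m$. There are $\mathcal H$, $P$ and $D_0$ such that every voter has risk $K/(20m)$ under $D_0$, and the following holds. Suppose that a statistic $b(S)$ satisfies, for every $D$ and with probability at least $1-\delta$,*
$$R_D(G_Q)\le b(S)\quad\text{for all }Q\text{ with }D_\infty(Q)\le K\text{ and }R_S(G_Q)=0.$$
*Then under $D_0$, $b(S)\ge K/(10m)$ with probability at least $1-\delta-2e^{-K/15}$.*

*Proof.* Let $\gamma=K/(5m)$ and $N=\lceil e^{2\gamma m}\rceil$. The possible examples are a point $o$ and the elements of a large finite set $\Omega$, whose size is a multiple of 4. For $J\subseteq\Omega$, let $D_J$ put mass $1-\gamma$ on $o$ and spread mass $\gamma$ uniformly over $J$. Set $D_0=D_\Omega$.

Draw $J_1,\dots,J_N$ independently and uniformly among the subsets of size $|\Omega|/2$. The likelihood ratio $dD_J^m/dD_0^m$ has second moment $(1+\gamma)^m\le e^{\gamma m}$. Its mean over $J$ tends to 1 in $L^1(D_0^m)$ as $|\Omega|\to\infty$. The average of the $N$ ratios is within $\sqrt{e^{\gamma m}/N}\le e^{-K/10}$ of this mean in expected $L^1$ distance. We can therefore fix the $J_i$ so that $\frac1N\sum_iD_{J_i}^m$ is within $e^{-K/10}$ of $D_0^m$ in total variation.

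The voters are indexed by pairs $(i,E)$ with $E\subset J_i$ and $|E|=|\Omega|/4$. Voter $(i,E)$ errs exactly on $E$, and $P$ is uniform. Its risk is $\gamma/4$ under $D_0$ and $\gamma/2$ under $D_{J_i}$.

Under $D_{J_i}$, at most $2\gamma m$ sample points fall in $\Omega$, except with probability $e^{-\gamma m/3}=e^{-K/15}$. For large $\Omega$, a fraction at least $3^{-2\gamma m}$ of the sets $E\subset J_i$ then avoid the sample. The democratic vote over these voters has zero empirical risk and
$$D_\infty\le\ln N+2\gamma m\ln3\le K.$$
So $b(S)\ge\gamma/2$ with probability at least $1-\delta-e^{-K/15}$ under each $D_{J_i}$. Average over $i$ and pass to $D_0$. □

In particular, a guarantee of the form $(1+o(1))b^*+o(m^{-1/2})$ requires $K=o(\sqrt m)$. The range obtained after (13) is thus optimal up to logarithms.

The next result shows that Theorem 7 depends on the structure of divergences. It has no analogue for arbitrary sets of posteriors, even inside a ball of radius one.

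**Proposition 12.** *Theorem 7 is false if monotonicity for $\preceq$ is dropped, even for bounds that are finite only when $D_2(Q)\le1$.*

*Proof.* Let $D$ be uniform on $10m$ points, and let $P$ be uniform over all error patterns on these points. Put $a=1/(2\sqrt m)$. For a set $J$ of at most $m$ points, let $Q_J$ make independent errors, with probability $\frac12-a$ on $J$ and $\frac12$ elsewhere. Then $D_2(Q_J)\le m\ln(1+4a^2)\le1$.

Let $B$ equal $a/2$ on these posteriors and $\infty$ on all others. We always have $\mathbf E_{Q_J}\hat g\le na/m=a/2$, so $\widehat{\mathrm{fail}}_S(B)=0$. If $J$ is the set of sample points, however, the gap of $Q_J$ is at least $0.9a$. For $\varepsilon=0.1$ and large $m$, we have $B^\varepsilon\le0.75a+\rho<0.9a$ on the $Q_J$. Hence $\mathrm{fail}_D(B^\varepsilon)=1$. □

## 5 CONCLUSION & FUTURE WORK

Any slack in the classical proof that a divergence bound could avoid by knowing $D$ can also be avoided from the sample, up to the enlargement of Definition 6. Once this is done, the Rényi and KL divergences differ by a concave envelope, and the difference can be polynomial in the sample size.

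Three limitations remain. First, we have not optimized the constant or the powers of $\ln m$ and $1/\varepsilon$ in Theorem 7. They are too large for numerical use, and we report no experiments. Theorem 5 suggests that much smaller values are possible. Second, our guarantees are statistical. The explicit bound needs only sorting and averaging over signs for a finite pool of voters, but evaluating it for a large implicit prior may be expensive. Third, the complexity $\widehat C_S(Q)$ accounts for the correlations between voters, and it would be natural to study it as a regularizer for learning majority votes.

## References

P. Alquier and B. Guedj. Simpler PAC-Bayesian bounds for hostile data. *Machine Learning*, 2018.

A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn, and E. Waingarten. Approximate near neighbors for general symmetric norms. In *STOC*, 2017.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 2007.

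F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 2002.

L. Bégin, P. Germain, F. Laviolette, and J.-F. Roy. PAC-Bayesian bounds based on the Rényi divergence. In *AISTATS*, 2016.

G. Blanchard and F. Fleuret. Occam's hammer. In *COLT*, 2007.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 2013.

V. Chernozhukov, D. Chetverikov, and K. Kato. Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Processes and their Applications*, 2016.

V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

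A. Y. K. Foong, W. P. Bruinsma, D. R. Burt, and R. E. Turner. How tight can PAC-Bayes be in the small data regime? In *NeurIPS*, 2021.

P. Germain, A. Lacasse, F. Laviolette, and M. Marchand. PAC-Bayesian learning of linear classifiers. In *ICML*, 2009.

S. M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. In *NIPS*, 2008.

S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 2001.

I. Kuzborskij, K.-S. Jun, Y. Wu, K. Jang, and F. Orabona. Better-than-KL PAC-Bayes bounds. In *COLT*, 2024.

M. E. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.

P. Massart. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability*, 1990.

D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.

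R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 2003.

Y. Ohnishi and J. Honorio. Novel change of measure inequalities with applications to PAC-Bayesian bounds and Monte Carlo estimation. In *AISTATS*, 2021.

G. Peccati and N. Turchi. The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. *Stochastic Processes and their Applications*, 2023.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 2002.
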